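# Trading Probes for Computation in Multicast Topology Inference

Claude

*Autonomous unpublished manuscript*

Abstract—**A multicast tree can be inferred from end-to-end loss by fast grouping or by exhaustive search. We study how many extra probes a limit on computation costs, for independent link losses with arbitrary rates, depth and branching. Each tree has an explicit number $n^*$ such that order $n^*$ probes are needed to distinguish it from a neighboring tree. For $m$ receivers and each $2\le t\le m$, we give a randomized classifier that identifies every tree from $n^*+(n^*)^2/t$ probes, up to logarithmic factors, in time $m^t$ times a polynomial. Thus polynomial time costs at most a squaring of the number of probes. Under the planted biclique conjecture the exponent two is optimal. On a family of two-level trees, we prove a matching bound for all statistics that are sums of functions of $t$ receivers. A similar trade-off holds for grouping the receivers behind any one link whose loss rate is bounded below, even when the rest of the tree cannot be identified.**

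Keywords: Computational Complexity, End-to-End Measurement, Multicast, Network Tomography, Sample Complexity, Topology Discovery.

## I. Introduction

### A. Motivation.

Receivers behind a common link lose the same multicast packets, so their loss records carry information about the routing tree. Duffield, Horowitz, Lo Presti and Towsley [6] studied two ways of extracting it. Grouping classifiers repeatedly join the receivers that appear to share the most loss. Maximum likelihood and Bayesian classifiers search all topologies.

In their experiments, grouping was about as accurate as search and much cheaper. However, the cost of search confined the comparison to five receivers. This leaves a basic question about large trees: *if computation is limited, how many more probes must be sent?*

### B. Contribution.

We work in the independent loss model of [2], [6], with $m$ receivers.

*(i) A benchmark.* We attach an explicit number $n^*$ to each loss tree. Order $n^*$ probes are needed even to choose between this tree and one known alternative (Theorem 1).

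*(ii) A trade-off for every tree.* For each $2\le t\le m$, one classifier identifies every tree from
$$n^*+(n^*)^2/t$$
probes, up to logarithmic factors, in time $m^t$ times a polynomial (Theorem 2). It needs no loss threshold and no information about the tree. At $t=2$ it runs in polynomial time. At $t=m$ it attains the benchmark, up to the same factors.

*(iii) Limits.* Under the planted biclique conjecture, no polynomial-time classifier can replace the square by a smaller power on all trees (Theorem 3). For each $t$ we also prove, without any conjecture, that on certain trees sums of functions of $t$ receivers need order $(n^*)^2/t$ probes to show the presence of a link (Theorem 4). The latter result concerns a class of statistics, not all algorithms.

*(iv) Single links.* A few nearly lossless links can make $n^*$ enormous. A second classifier groups the receivers behind each link at a cost governed by that link's own benchmark (Theorem 5). The trade-off has the same form, except that its first term is divided by the loss rate of the link.

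The main obstacle is selection bias. The best-looking of $m^t$ candidate groups may contain an outsider whose losses happen to fit, and demanding enough evidence to survive a union bound would cancel the gain from larger groups. We instead accept groups at random, with probabilities given by a likelihood ratio. A permutation argument shows that outsiders are then excluded at a cost logarithmic in $m$, whatever the value of $t$.

Section II gives the model and benchmark, and Section III the grouping operation. Sections IV–VI present results (ii)–(iv). We conclude in Section VII. Proofs are in Section VIII.

### C. Other Related Work.

Grouping by shared loss was proposed in [16] and developed in [6], which also gave approximate probe counts for small loss rates. Ni and Tatikonda [14] analyzed neighbor-joining on pairwise distances; their algorithm for general trees takes a minimum link length as input. Bhamidi, Rajagopal and Roch [1] applied phylogenetic sample bounds to delay tomography. In phylogenetics, [4] and [8] recover the edges that are long enough relative to their depth, and [17] analyzes maximum likelihood under bounds on edge lengths. These works do not give a trade-off with running time relative to the difficulty of each individual tree.

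The closest precedent for the shape of our bound is in sparse principal component analysis, where enumerating small sets trades time against samples for one planted vector [5], [10]. Here the groups are nested, have unequal strengths, and must be recovered exactly.

Our score is the likelihood ratio for two population sizes in a capture–recapture census [3]. Randomized selection is in the spirit of the exponential mechanism [13]. Theorem 3 uses the planted distribution of Feldman et al. [7]. Theorem 4 uses the low-degree method [12] in its coordinate form [11].

## II. Loss Trees and the Number of Probes Required

### A. Tree and Loss Model.

The source $0$ has one child. Every other node is a receiver or has at least two children. The receiver set is $R$, with $m=\#R\ge3$. Node $k$ has parent $f(k)$, and link $k$ joins them. We write $v\prec k$ if $v$ is a proper descendant of $k$. The set $R(k)$ of receivers at or below $k$ is called a **clade**. The clades determine the topology $\mathcal T$. Let $W$ be the set of internal links, those that meet neither the source nor a receiver.

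A probe crosses link $k$ with probability $\alpha_k\in(0,1]$, independently over links and probes. We put $\bar\alpha_k=1-\alpha_k$ and require $\bar\alpha_k>0$ for $k\in W$. The pair $(\mathcal T,\alpha)$ is a **loss tree**.

Let $A(k)$ be the probability that a probe reaches $k$. For $S\subseteq R$, let $Y_S$ indicate that some member of $S$ receives the probe, and put
$$\gamma(S)=\mathsf P[Y_S=1],\qquad \gamma(k)=\gamma(R(k)),\qquad \beta_k=\gamma(k)/A(k).$$
In a batch of probes, $N(S)$ is the observed number with $Y_S=1$, and $M_k$ is the number that reach $k$. The latter is not observed at interior nodes.

### B. The Benchmark.

For $k\in W$, let $g_k$ be the minimum of $\gamma(v)$ over the children and siblings $v$ of $k$. Define
$$\rho_k=\frac{\bar\alpha_k^2\beta_k}{1-\alpha_k\beta_k},\qquad n^*=\max_{k\in W}\frac1{g_k\rho_k},\qquad \tau=\min_{k\in W}g_k\bar\alpha_k. \tag{1}$$
If $W$ is empty, take $n^*=1/\tau=0$. Since $\rho_k\le\bar\alpha_k$, we have $1/\tau\le n^*$.

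**Theorem 1.** *For every loss tree with $W\ne\emptyset$ there is another loss tree, lacking one of its clades, such that their distributions for $n$ probes are within $\sqrt{8n/n^*}$ in total variation. Hence a classifier that identifies each of the two with probability at least $2/3$ needs $n\ge n^*/72$.*

If the loss rates on a fixed topology tend to zero in fixed proportions, then $n^*\sim1/\min_{k\in W}\bar\alpha_k$. This is the order predicted in [6].

## III. Randomized Grouping

Fix $2\le t\le m$ and an error probability $\delta\in(0,1/2)$. Put $L=c_0\log(mn/\delta)$, where $c_0$ is a sufficiently large absolute constant.

The algorithms maintain disjoint sets of receivers, called **units**. For integers $0\le B'<B\le n$, define
$$\varphi(N)=\prod_{b=B'+1}^{B}\Big(1-\frac Nb\Big)=\frac{(B')_N}{(B)_N}\qquad(0\le N\le B'),$$
where $(B)_N$ is the falling factorial. Set $\varphi(N)=0$ for $N>B'$. The **score** of a family $U$ of at least two units is
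$$\Phi(U)=\frac{\varphi(N(\cup U))}{\prod_{G\in U}\varphi(N(G))}, \tag{2}$$
taken to be zero if its numerator is zero. A single unit has score 1. A large score is evidence that the units lie below a node reached by fewer than $B$ probes. For each $b$, the corresponding factor of (2) is the ratio of the two sides of the shared-loss equation of [6, Proposition 1].

**Procedure GROUP$(B',B)$.**

1. Make one pass for each $z=e^{-L}2^{-i/t}$, with $i$ decreasing from $\lceil t\log_2(4^nm^2)\rceil$ to $0$.
2. In each pass, go through the families $U$ of between $2$ and $t$ input units in a fixed order. If no member of $U$ has yet been used in this call, accept $U$ with probability $\min\{1,z^{\#U-1}\Phi(U)\}$. On acceptance, mark its members as used.
3. After the last pass, replace each accepted family by its union.

The last pass ensures that, for families of these sizes,
$$\log\Phi(U)\ge(\#U-1)L\quad\Longrightarrow\quad\text{some member of }U\text{ is used.} \tag{3}$$

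Call a family **$v$-mixed** if it has both a unit inside $R(v)$ and a unit disjoint from $R(v)$.

**Proposition 1.** *Fix a node $v\ne0$ and initial units, each inside or disjoint from $R(v)$. Make $T$ successive calls to GROUP on one batch of at most $n$ probes, with parameters fixed in advance and $B$ nondecreasing. The probability that a call with $B\le M_{f(v)}$ accepts a $v$-mixed family is at most $12\,Ttm^2e^{-L}$.*

There is no factor $m^t$ in this bound, although up to that many families are examined and the data are reused.

## IV. Classification of General Loss Trees

For a count $N$, put $N^\pm=(\max\{0,\sqrt N\pm\sqrt L\})^2$. The Randomized Loss Tree classifier uses two batches of $n$ probes.

**Algorithm RLT$(t)$.**

1. *Grouping, on the first batch.* Start with single receivers as units. For $B=1,\dots,n$, repeat the following $m$ times: call GROUP$(B',B)$ for each $B'=0,\dots,B-1$. The singletons, the accepted unions and $R$ form a hierarchy.
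2. *Pruning, on the second batch.* For each accepted union $S\ne R$, let $S_1$ be one of the units from which it was formed, and let $S_2=S\setminus S_1$. Let $S_3$ be the parent of $S$ in the hierarchy, with $S$ removed. Writing $Y_i=Y_{S_i}$, let $N_1,\dots,N_4$ count the events
$$\{Y_1=Y_2=0,\,Y_3=1\},\quad\{Y_1=Y_2=1\},\quad\{Y_2=0,\,Y_1=Y_3=1\},\quad\{Y_1=0,\,Y_2=1\}.$$
Keep $S$ if $N_1^-N_2^->N_3^+N_4^+$, or if this holds with $S_1$ and $S_2$ exchanged.
3. Output the tree whose clades are the singletons, the kept sets and $R$.

**Theorem 2.** *There is an absolute constant $c$ such that, for every loss tree, RLT$(t)$ outputs $\mathcal T$ with probability at least $1-\delta$ whenever*
$$n\ \ge\ cL^3\Big(n^*+\frac1{t\tau^2}\Big). \tag{4}$$
*In particular, $n\ge cL^3\big(n^*+(n^*)^2/t\big)$ suffices. The second term may be omitted if no node of $W$ has more than $t$ children. The algorithm uses $m^t(mn)^{O(1)}$ arithmetic operations.*

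For $t\le n^*$, and ignoring logarithmic factors, it therefore suffices that the number of probes times the logarithm of the running time be $(n^*)^2$.

## V. Limits to the Trade-Off

### A. Polynomial Time.

In the distributional planted biclique problem [7], a set $S$ of $d$ coordinates is hidden. A sample is a uniform vector in $\{0,1\}^m$ whose coordinates in $S$ are, with probability $d/m$, all reset to 1. We use the **planted biclique conjecture** in this form: for each fixed $a\in(0,1/2)$ and $d=\lfloor m^{1/2-a}\rfloor$, no randomized polynomial-time algorithm finds every $S$ from $m$ samples with probability $2/3$ for all large $m$.

**Theorem 3.** *Assume this conjecture, and fix $\epsilon\in(0,1)$ and $c>0$. No classifier running in time polynomial in $m$ and $n$ identifies every loss tree with probability $2/3$ whenever $n\ge c\,(n^*)^{2-\epsilon}\log^c(mn)$.*

### B. Statistics of $t$ Receivers.

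A statistic is **$t$-local** if it is a sum of arbitrary functions, each depending on the complete traces of at most $t$ receivers. Every polynomial of degree at most $t$ in the data is $t$-local. So is the total of the acceptance weights in a pass of GROUP on single receivers.

Let $2\le d<m$, $p=1/(2d)$ and $0<\bar\alpha\le1/2$. Under $\mathsf P_0$ the tree is a star, with a lossless root link and pass probability $p$ to each receiver. Under $\mathsf P_1$, a uniformly chosen set of $d$ receivers, the same for all probes, is placed behind a link of loss rate $\bar\alpha$. Their own pass probabilities are raised to $p/(1-\bar\alpha)$. Each such tree has $\tau=p\bar\alpha$.

**Theorem 4.** *If $n\le1/(16t\tau^2)$, every $t$-local statistic $F$ satisfies*
$$(\mathsf E_1F-\mathsf E_0F)^2\le\big(e^{ed^2/m}-1\big)\operatorname{Var}_0F .$$

When $d^2=o(m)$, the hidden link thus shifts every such statistic by a vanishing fraction of its standard deviation. This matches the second term of (4), up to logarithmic factors. For $\bar\alpha=1/2$ we have $4d\le n^*\le12d$, so the bound applies whenever $nt\le(n^*)^2/144$.

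Bounds of this kind are commonly taken as evidence that time nearly exponential in $t$ is needed [12]. We do not prove that stronger statement.

## VI. Grouping the Receivers Behind a Single Link

### A. Statement of the Result.

Let $h(k)=-\log A(k)$ be the **depth** of $k$. For distinct receivers $i,j$, let $h_{ij}$ be the depth of their nearest common ancestor.

An estimator $(\widehat h_{ij})$ is **$\delta$-conservative** if, on every loss tree, $\widehat h_{ij}\le h_{ij}$ for all $i\ne j$ with probability at least $1-\delta$. It **resolves** $k\in W$ if $\widehat h_{ij}>h(f(k))$ for all distinct $i,j\in R(k)$. When both events occur, $R(k)$ is a clade of the single-linkage tree of $\widehat h$. It is then correctly grouped in the sense of [6, Definition 1]. Put
$$\sigma_k=\min_{v\prec k}\ \gamma(v)\sum_{j:\ f(v)\preceq j\preceq k}\bar\alpha_j\beta_j . \tag{5}$$

**Theorem 5.** *(i) A $\delta$-conservative estimator using $n$ probes resolves $k$ with probability at most $\delta+2n\sigma_k$.*

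*(ii) The estimator LLT$(t)$ below is $\delta$-conservative and uses $m^t(mn)^{O(1)}$ arithmetic operations. For an absolute constant $c$, with probability at least $1-\delta$ it resolves every $k\in W$ such that*
$$n\ \ge\ cL^9\Big(\frac1{\bar\alpha_k\sigma_k}+\frac1{t\sigma_k^2}\Big). \tag{6}$$

Thus $1/\sigma_k$ is a benchmark for link $k$. Since $\sigma_k\le\bar\alpha_k$, polynomial time costs at most its square, up to logarithmic factors, for every link. The full trade-off holds for links whose loss rate exceeds a fixed constant. No other link needs to be resolvable.

### B. The Algorithm.

A set of receivers is **$y$-coherent** if $h_{ij}\ge y$ for all its distinct members. The maximal such sets, called **$y$-clusters**, partition $R$. For $y>0$, each is a clade $R(v)$ with $h(f(v))<y$.

Put $J=\lfloor\log_2m\rfloor+1$. The next procedure takes a partition $\Pi$ into $y$-coherent blocks and a step $\Delta\le1$. It uses $J+1$ fresh batches of $\nu$ probes.

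**Procedure GATHER$(\Pi,y,\Delta)$.** Put $\varepsilon=\Delta/(J+1)$ and take the blocks as units.

1. In round $j=1,\dots,J$, put $y'=y-(j-1)\varepsilon$ and $\mu=\nu e^{-y'}$. If $\mu\varepsilon^2\ge64L$, call GROUP$(\lfloor\mu e^{\varepsilon/4}\rfloor,\lfloor\mu e^{\varepsilon/2}\rfloor)$ on batch $j$. Only the accepted unions enter the next round; the other units *retire*. Since $2^J>m$, the retired units eventually partition $R$.
2. Join a block $G$ to a retired unit $H$ if $G\subseteq H$. Also join them if they are disjoint and, on the last batch, $\nu K^-\ge e^{y-\Delta}N(G)^+N(H)^+$, where $K$ counts probes with $Y_G=Y_H=1$. Return the partition into connected components.

**Algorithm LLT$(t)$** (Local Loss Tree). Put $d_0=\lceil2\log n\rceil+1$, $\Delta_q=\min\{1,d_q/2\}$ and $d_{q+1}=d_q-\Delta_q$. Let $Q$ be the first index with $d_Q\le1/n$, and put $\nu=\lfloor n/(Q(J+1))\rfloor$.

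For each multiple $s$ of $1/n$ in $[0,2\log n]$, start from the partition $\Pi_0$ into singletons and compute
$$\Pi_{q+1}=\text{GATHER}(\Pi_q,\ s+d_q,\ \Delta_q),\qquad 0\le q<Q.$$
Each $q$ has its own batches, shared by all $s$. Let $\widehat h_{ij}$ be the largest $s+d_q$ for which $i$ and $j$ share a block of $\Pi_q$, or zero if there is none.

## VII. Summary and Conclusions

For independent link losses, the cost of limited computation can be bounded tree by tree. Up to logarithmic factors, squaring the necessary number of probes makes topology inference polynomial, and examining families of $t$ units divides the excess by $t$. Under the planted biclique conjecture, the near equality of fast and exhaustive classifiers seen on small trees cannot extend to all trees.

Our computational lower bounds concern particular families of trees, so other trees may admit faster methods. We have not optimized constants, logarithms or the polynomial factor in the running time. It remains open whether the single-link benchmark can be sharpened to remove the factor $1/\bar\alpha_k$ from the comparison in Theorem 5.

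## VIII. Proofs of the Theorems

### A. Preliminaries.

A count $N$ with mean $\mu$ is **$y$-accurate** if $|\sqrt N-\sqrt\mu|\le\sqrt y$. A binomial count fails to be $y$-accurate with probability at most $2e^{-y}$ [15]. If it is $L$-accurate, then $N^-\le\mu\le N^+$ and $|\sqrt{N^\pm}-\sqrt\mu|\le2\sqrt L$.

"With high probability" means outside an event of probability at most $e^{-L}$ times a fixed polynomial in $m$ and $n$. We choose $c_0$ so that these exceptions total at most $\delta$.

**Lemma 1.** *Let $\mu_1,\dots,\mu_4\ge0$ satisfy $\mu_3\mu_4=(1-\zeta)\mu_1\mu_2$, with $0<\zeta\le1$ and $\zeta^2\mu_1\mu_2\ge10^4y\max_i\mu_i>0$. If $|\sqrt{\mu_i'}-\sqrt{\mu_i}|\le2\sqrt y$ for each $i$, then $\mu_1'\mu_2'-\mu_3'\mu_4'\ge\zeta\mu_1\mu_2/3$.*

*Proof.* Put $s=\sqrt{\mu_1\mu_2}$ and $\mu=\max_i\mu_i$. Then $\sqrt{y\mu}\le\zeta s/100\le\mu/100$. Hence
$$\sqrt{\mu_1'\mu_2'}\ge(1-0.04\zeta)s,\qquad \sqrt{\mu_3'\mu_4'}\le(1-\zeta/2)s+4\sqrt{y\mu}+4y\le(1-0.45\zeta)s.$$
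Subtract the squares. ∎

**Lemma 2.** *Suppose two trees differ only in that $v$ is a child of $j$ in one and a child of $f(j)$ in the other, all values of $A$ being equal. Nodes with one child are allowed. Let $O$ be the nonempty set of other receivers below $j$, and put $a=\gamma(v)/A(j)$ and $b=\gamma(O)/A(j)$. The one-probe distributions $P,P'$ satisfy*
$$\mathrm{TV}(P,P')\le2\gamma(v)\bar\alpha_jb,\qquad H^2:=\sum\big(\sqrt P-\sqrt{P'}\big)^2\le\frac{4\gamma(v)\bar\alpha_j^2b}{1-\alpha_j(a+b-ab)}.$$

*Proof.* Drop the subscript on $\alpha_j$. Given whether the probe reaches $f(j)$, and given $(Y_{R(v)},Y_O)$, the outcome has the same law in both trees. So it suffices to compare the laws of this pair when $f(j)$ is reached, and multiply by $A(f(j))$.

The two $2\times2$ tables have equal marginals, and every cell differs by $e=\alpha\bar\alpha ab$. This gives the first bound. The larger of the two values in each cell is, respectively,
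$$\alpha ab,\quad \alpha a(1-\alpha b),\quad \alpha b(1-\alpha a),\quad 1-\alpha(a+b-ab).$$
Each is at least $\alpha ab\,[1-\alpha(a+b-ab)]$. A cell contributes at most $e^2$ divided by its larger value, which gives the second bound. ∎

### B. Proof of Theorem 1.

Choose $k\in W$ and a child or sibling $v$ with $\gamma(v)\rho_k=1/n^*$, taking a child if possible.

Suppose first that $v$ is a child, or that $\gamma(v)>A(k)/2$. Then some child $v'$ has $\gamma(v')\le2\gamma(v)$. Moving $v'$ up to $f(k)$ gives $H^2\le8/n^*$ by Lemma 2.

Otherwise $v$ is a sibling with $\gamma(v)\le A(k)/2$ and $\gamma(v)<\gamma(k)$. We claim that $A(v)\le A(k)$. This is clear if $v$ is a receiver. If $v\in W$ and $A(v)>A(k)$, then $\bar\alpha_v<\bar\alpha_k$, $\beta_v<\beta_k$ and $\alpha_v\beta_v<\alpha_k\beta_k$. Hence $g_v\rho_v<\gamma(v)\rho_k$, a contradiction.

We may therefore move $v$ down to $k$. In Lemma 2 we now have $a\le1/2$ and $b=\beta_k$, so the denominator is at least $(1-\alpha_k\beta_k)/2$. Again $H^2\le8/n^*$.

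In either case, suppress nodes with one child and contract lossless internal links. The set $R(k)$ is not a clade of the result. Finally, $H^2$ is subadditive over probes and $\mathrm{TV}\le H$. ∎

### C. Proof of Proposition 1.

For $N_1,N_2\le B'$, put $\Lambda(K)=\varphi(N_1+N_2-K)/(\varphi(N_1)\varphi(N_2))$. Suppose $U$ is split into $U_1,U_2$, whose unions receive $N_1,N_2$ probes with $K$ in common. Then
$$\Phi(U)=\Phi(U_1)\Phi(U_2)\Lambda(K). \tag{7}$$

**Lemma 3.** *In a set of size $M$, let $K$ be the overlap of a uniformly random $N_1$-subset with a fixed subset of size $N_2'$.*

*(i) If $M\ge B$ and $N_2'\le N_2$, then $\mathsf E\Lambda(K)\le1$.*

*(ii) If $M\le B'$ and $N_2'=N_2$, then $\mathsf E[1/\Lambda(K)]\le1$.*

*Proof.* For $M=b$ and $N_2'=N_2$, the probability $p_b(K)$ of overlap $K$ is $(b)_{N_1+N_2-K}/((b)_{N_1}(b)_{N_2})$ times a factor independent of $b$. Thus $\Lambda=p_{B'}/p_B$. This proves (i) for $M=B$, $N_2'=N_2$, and (ii) for $M=B'$.

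The function $\Lambda$ is nondecreasing. Coupling successive draws shows that $K$ decreases stochastically as $M$ increases or $N_2'$ decreases. The other cases follow. ∎

Attach an independent uniform variable to each call, pass and family, to decide acceptance. Consider an auxiliary run that skips all $v$-mixed families. The real run agrees with it until a mixed family is first accepted. We consider only calls with $B\le M_{f(v)}$.

Give a family the weight $z^{\#U-1}\Phi(U)$. At the start of a pass of the auxiliary run, let $Z$ be the total weight of the unmixed families of $2$ to $t$ unused units. We claim that
$$\mathsf E[Z^2\mid\text{data}]\le2m^2. \tag{8}$$

In the first pass of a call, $Z\le1$, because $\varphi(N)\ge2^{-n}$ for $N\le B'$ and $z\le4^{-n}m^{-2}$. In a later pass, each family counted in $Z$ was declined in the preceding pass, and its weight has since at most doubled. Thus $Z\le2\sum_ip_i$, where the $p_i$ are the acceptance probabilities of the successive offers in that pass.

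At most $m/2$ offers are accepted. So the conditional expectation of $\sum_{j\ge i}p_j$, given the history before offer $i$, is at most $m/2$. Therefore
$$\mathsf E\Big(\sum_ip_i\Big)^2\le2\,\mathsf E\sum_ip_i\sum_{j\ge i}p_j\le m^2/2,$$
which proves (8).

Now permute the outcome vectors on $R(v)$ uniformly among the probes that reach $f(v)$, leaving all other outcomes in place. This preserves the law of the data. It does not change the score of any unmixed family, and so does not change the auxiliary run.

Split a mixed family into its parts $U_1$ inside and $U_2$ outside $R(v)$. If either part receives more than $B'$ probes, the score is zero. Otherwise (7) and Lemma 3(i) bound its average over the permutation by $\Phi(U_1)\Phi(U_2)$. Single units have total weight at most $m$. Hence the average total weight of mixed families of unused units is at most $z(m+Z)^2$.

The auxiliary run does not use the uniform variables of mixed families. So, by (8), the runs first separate in this pass with probability at most $6m^2z$. In each call the values of $z$ sum to at most $2te^{-L}$. ∎

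### D. Proof of Theorem 2.

We first show that the children of a node can always be merged further, however they have been grouped so far.

**Lemma 4.** *Under (4), with high probability each $k\in W$ has parameters $M_k<B'<B\le M_{f(k)}$ with the following property. Whenever $R(k)$ is partitioned into at least two units, each a union of clades of children of $k$, some family $U$ of $2$ to $t$ of these units has $\log\Phi(U)\ge(\#U-1)L$.*

*Proof.* Put
$$M=M_k,\qquad D=\lfloor nA(k)\bar\alpha_k/4\rfloor,\qquad x=D/M,\qquad w=g_k/A(k).$$
Since $nA(k)\bar\alpha_k\ge n/n^*$, with high probability $nA(k)/2\le M\le2nA(k)$ and $M_{f(k)}-M\ge2D$. Then $\bar\alpha_k/16\le x\le\bar\alpha_k/2$. Take $B'=M+D$ and $B=M+2D$.

Because $1-\beta_k+x\le2(1-\alpha_k\beta_k)$, condition (4) gives
$$\frac{Mx^2w\beta_k}{1-\beta_k+x}\ge\Gamma,\qquad Mx^2tw^2\ge\Gamma,\qquad\text{where }\Gamma=\frac{cL^3}{1024}. \tag{9}$$
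The first inequality implies $Dw\ge\Gamma$. The second will be used only if $k$ has more than $t$ children.

Condition on the set of $M$ probes that reach $k$. Disjoint unions of children receive these probes independently, and each child receives with probability at least $w$. The *size* of a union is its number of children.

*Step 1: uniform estimates.* A *configuration of cost $j$* is a family $U$ of disjoint unions of children, split into nonempty parts $U_1,U_2$. It consists of unions of total size $j$, possibly together with one union containing all the remaining children. There are at most $(8m^2)^j$ such configurations, and $\#U-1\le j$.

By (7) and Lemma 3(ii), applied to one unit at a time, $\mathsf E[1/\Phi(U_i)]\le1$. Markov's inequality and a union bound show that, with high probability, the following hold for all $j$:

- Every configuration of cost $j$ has $\Phi(U_1),\Phi(U_2)\ge e^{-jL}$.
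- The four counts in the joint reception table of its two parts are $jL$-accurate.
- The number of the $M$ probes missed by any union of size $j$ is $jL$-accurate.

*Step 2: a sufficient condition.* Let $w_1,w_2$ be the conditional reception probabilities of the two parts. Put
$$q_i=1-w_i,\qquad I=\frac{Mx^2w_1w_2}{q_1q_2+x}\le D.$$
We claim that a configuration of cost $j$ has the required score if
$$I\ge2\cdot10^4jL. \tag{10}$$

Let $Z,K,P_1,P_2$ count the probes received by neither part, both parts, the first only and the second only. Direct calculation gives
$$\Lambda(K)=\prod_{i=D+1}^{2D}\frac{(Z+i)(M+i)}{(Z+i+P_1)(Z+i+P_2)}
=\prod_{i=D+1}^{2D}\Big(1+\frac{(Z+i)K-P_1P_2}{(Z+i+P_1)(Z+i+P_2)}\Big). \tag{11}$$
Apply Lemma 1 to the means of $Z+i,K,P_1,P_2$, with $y=jL$ and $\zeta=i/(Mq_1q_2+i)$. These means are at most $2M$, and $\zeta^2\mu_1\mu_2\ge MI$. Hence
$$(Z+i)K-P_1P_2\ge xM^2w_1w_2/3 .$$
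By accuracy and $4jL\le D$, the denominator in (11) is at most $9M^2(q_1+x)(q_2+x)\le27M^2(q_1q_2+x)$. It follows that $\log\Lambda(K)\ge I/162$. Thus $\log\Phi(U)\ge I/162-2jL\ge jL$, proving the claim.

*Step 3: choice of the family.* Put $u_0=\lceil(\log n)/w\rceil$. A union of size at least $u_0$ misses a probe with probability at most $1/n$. For $u\le4u_0$, a union of size at least $u$ receives with probability at least
$$1-e^{-uw}\ge uw/(16\log n). \tag{12}$$

Suppose that two units have size at least $u_0$. Each contains a union of size exactly $u_0$, so each misses at most $4u_0L\le D/10$ of the $M$ probes. For this pair, every factor of (11) is at least $(M+i)/(1.21\,i)\ge2/1.21$. Its log score is at least $D/2\ge L$, as required.

Otherwise set aside a largest unit. The others have size less than $u_0$. Collect them one at a time, stopping when their total size $j$ reaches $3u_0$, when $t$ have been collected, or when none is left. Then $j<4u_0$. Below, $c'>0$ is an absolute constant.

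(a) *The total reaches $3u_0$.* Split the collected units into two parts, each of size at least $u_0$. Then $w_1,w_2\ge1/2$ and $q_1q_2\le x$. So $I\ge D/8\ge c'j\Gamma/\log n$.

(b) *There are $t$ collected units.* In this case $k$ has more than $t$ children. Split the collected units as evenly as possible by number. One part has size at least $j/2$, and the other at least $t/3$. By (12) and the second inequality of (9), $I\ge c'j\Gamma/\log^2n$.

(c) *Neither occurs.* There are then at most $t$ units in all. Use them all; the cost is $j$. Form $U_1$ by taking units in decreasing order of size until their total reaches $j/2$. Then $U_2$ also has size at least $j/2$. Here $q_1q_2=1-\beta_k$ and $\max_iw_i\ge\beta_k/2$. By (12) and the first inequality of (9), $I\ge c'j\Gamma/\log n$.

In each case (10) holds when $c$ is large. ∎

*Grouping.* Assume the conclusion of Lemma 4. By Proposition 1, we may also assume that for every $v$, no $v$-mixed family is accepted while $B\le M_{f(v)}$.

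We show by induction from the receivers that, for each $k\in W$, the set $R(k)$ becomes a unit at some level $B\le M_{f(k)}$. At the level given by Lemma 4, the clades of the children have already been formed, and no unit crosses the boundary of $R(k)$. By (3), each repetition reduces the number of units in $R(k)$ until one is left. So $m$ repetitions suffice.

Let $S$ be any accepted union, with nearest common ancestor $k$. Forming it required a family that was mixed for some child of $k$. So $S$ was accepted at a level $B>M_k$, when all child clades of $k$ had been formed. Hence $S_1$ and $S_2$ are unions of those clades.

The hierarchy contains every clade. Consequently $S_3$ is a union of child clades of $k$ if $S\ne R(k)$, and a union of sibling clades if $S=R(k)\neq R$.

*Pruning.* With high probability all pruning counts are $L$-accurate. Let $\mu_i$ be their means. If $S\ne R(k)$, then $Y_1,Y_2,Y_3$ are independent given that $k$ is reached. This gives $\mu_1\mu_2=\mu_3\mu_4$, so $S$ is removed.

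If $S=R(k)$, put $w_i=\gamma(S_i)/A(k)=1-q_i$ for $i=1,2$, and use the ordering with $w_1\ge\beta_k/2$. Then
$$\mu_1=n\gamma(S_3)(1-\alpha_k\beta_k),\quad\mu_2=n\gamma(S_2)w_1,\quad\mu_3=n\gamma(S_3)\alpha_kw_1q_2,\quad\mu_4=n\gamma(S_2)q_1 .$$
Thus $\mu_3\mu_4=(1-\zeta)\mu_1\mu_2$ with $\zeta=\bar\alpha_k/(1-\alpha_k\beta_k)$, and
$$\zeta^2\mu_1\mu_2/\max_i\mu_i\ \ge\ n\rho_kg_k/2\ \ge\ 10^4L .$$
By Lemma 1, $S$ is kept.

Finally, there are at most $mn^2$ calls. Each makes $O(t(n+\log m))$ passes over $O(m^t)$ families, which gives the running time. ∎

### E. Proof of Theorem 3.

Complement the planted biclique samples. They become outcomes of a loss tree with a lossless root link, pass probability $1/2$ on every receiver link, and one internal link $k$. This link has $R(k)=S$ and $\bar\alpha_k=d/m$.

For large $m$, we have $g_k\ge1/4$ and $1-\beta_k=2^{-d}\le\bar\alpha_k$. Hence $\rho_k\ge\bar\alpha_k/4$ and $n^*\le16m/d$. Take $a=\epsilon/4$, so that $(1/2+a)(2-\epsilon)<1$. The supposed classifier would find $S$ from $m$ samples. ∎

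### F. Proof of Theorem 4.

Let $X_{li}$ indicate reception of probe $l$ at receiver $i$. For a set $H$ of pairs $(l,i)$, put
$$\chi_H=\prod_{(l,i)\in H}\frac{X_{li}-p}{\sqrt{p(1-p)}}.$$
These functions form an orthonormal basis under $\mathsf P_0$. A $t$-local statistic lies in the span of those involving at most $t$ receivers. By Cauchy–Schwarz, it suffices to bound $\sum(\mathsf E_1\chi_H)^2$ over nonempty $H$ of this kind.

Under $\mathsf P_1$, the hidden receivers get a given probe independently with probability $p(1+\xi)$. Here $\xi=-1$ if the hidden link drops the probe, and $\xi=\bar\alpha/(1-\bar\alpha)$ otherwise. We have $\mathsf E\xi=0$ and $|\mathsf E\xi^j|\le2\bar\alpha$ for $j\ge2$.

Put $r=p/(1-p)\le2p=1/d$. If $H$ involves exactly $u$ receivers and has $j_l$ entries for probe $l$, then
$$|\mathsf E_1\chi_H|\le(d/m)^u\prod_l r^{j_l/2}\,|\mathsf E\xi^{j_l}|,$$
and the expectation vanishes if $u>d$. For a given set of $u\le\min\{t,d\}$ receivers, the squares of the products sum to at most
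$$\Big(1+4\bar\alpha^2\sum_{j\ge2}\binom ujr^j\Big)^n\le\exp(4n\bar\alpha^2u^2r^2)\le\exp(16n\tau^2tu)\le e^u .$$
The total is at most $\sum_{u\ge1}\binom mu(d/m)^{2u}e^u\le e^{ed^2/m}-1$. ∎

### G. Proof of Theorem 5.

*Part (i).* Take $v$ attaining (5), and move it up one link at a time until it is a child of $f(k)$. By Lemma 2, this changes the law of $n$ probes by at most $2n\sigma_k$ in total variation. In the new tree, $h_{ij}=h(f(k))$ for $i\in R(v)$ and $j\in R(k)\setminus R(v)$. There, a conservative estimator reports a larger value with probability at most $\delta$.

*Part (ii): the estimator is conservative.* Condition on the earlier batches, and suppose that the units entering a round of GATHER are $y'$-coherent. For each $(y'-\varepsilon)$-cluster $R(v)$, the count $M_{f(v)}$ has mean at least $\mu e^\varepsilon$. If $\mu\varepsilon^2\ge64L$ and this count is $L$-accurate, it is at least $\mu e^{\varepsilon/2}$. By Proposition 1, with high probability all accepted unions are $(y'-\varepsilon)$-coherent.

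If $G$ and $H$ lie in different $(y-\Delta)$-clusters, they receive independently given that their common ancestor is reached. Hence $\mathsf P[Y_G=Y_H=1]<e^{y-\Delta}\gamma(G)\gamma(H)$, and accurate counts do not join them.

There are polynomially many calls and tests. This gives the running time, and shows that with high probability all blocks of every $\Pi_q$ are $(s+d_q)$-coherent. We assume these events from now on.

*Part (ii): links are resolved.* Let $S_1,\dots,S_u$, with $u\ge2$, be disjoint nonempty sets with $y$-coherent union. Condition on the probe reaching depth $y$ on their common path, subdividing a link if necessary. Increasing events of independent variables are positively correlated, as are decreasing events [9]. Therefore
$$\mathsf P[Y_{S_1}=Y_{S_2}=1]\ge e^y\gamma(S_1)\gamma(S_2),\qquad1-e^y\gamma(\cup_iS_i)\ge\prod_i\big(1-e^y\gamma(S_i)\big). \tag{13}$$

**Lemma 5.** *There is an absolute constant $c_1$ such that, with high probability, the following holds in every round of GATHER. Let $U$ be a family of $u$ entering units, $2\le u\le t$, with $y'$-coherent union and with $\gamma(G)\ge\theta$ for all $G\in U$. Put $\omega=e^{y'}\sum_{G\in U}\gamma(G)$. If $\omega\le1/10$ and $\nu\varepsilon^2\theta\omega\ge c_1JL$, then some member of $U$ does not retire in that round.*

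*Proof.* With high probability, for every family of $u'$ entering units, its reception count and the coincidence count of each of its splits are $u'L$-accurate. Indeed there are at most $(2m)^{u'}$ split families.

The hypotheses give $\mu\varepsilon^2\ge64L$ and $uL\le\mu/c_1$. So GROUP is called, and $N(\cup U)\le\mu/4$.

Split $U$ recursively into halves, as evenly as possible. Consider one split, of $u'$ units, with counts $N_1,N_2,K$ and means $n_1,n_2,\kappa$. By (13), $n_1n_2\le\mu\kappa$. With $\eta=\varepsilon/40$, accuracy gives
$$K\ge(1-\eta)\kappa-u'L/\eta,\qquad N_i\le(1+\eta)n_i+2u'L/\eta .$$
For $B'<b\le B$ we have $b\ge\mu e^{\varepsilon/4}$, $N_i\le b/4$ and $n_i\le b/10$. Hence $N_1N_2/b\le(1+\eta)^2e^{-\varepsilon/4}\kappa+u'L/\eta$, and
$$E:=K-N_1N_2/b\ \ge\ \varepsilon\kappa/8-80u'L/\varepsilon .$$

The factor of $\Lambda(K)$ indexed by $b$ is $1+(E/b)/((1-N_1/b)(1-N_2/b))$. Its logarithm is at least $\min\{E/2,2E\}/b$. Also $\varepsilon/16\le\sum_b1/b\le\varepsilon$. Therefore
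$$\log\Lambda(K)\ge\varepsilon^2\kappa/256-160u'L .$$

Over all splits, the $u'$ sum to at most $uJ$, and the $\kappa$ sum to $\nu\big(\sum_G\gamma(G)-\gamma(\cup U)\big)$. Let $e_2$ be the second elementary symmetric function of the numbers $e^{y'}\gamma(G)$. By (13) and Bonferroni's inequality,
$$\sum_G\gamma(G)-\gamma(\cup U)\ge e^{-y'}e_2(1-\omega/3)\ge(u-1)\theta\omega/3 .$$
Thus (7) gives $\log\Phi(U)\ge uJL(c_1/1536-160)\ge uL$ for large $c_1$. Apply (3). ∎

**Lemma 6.** *There is an absolute constant $c_2$ such that, with high probability, the following holds in every call of GATHER. If all blocks in a $y$-cluster $C$ have $\gamma(G)\ge\theta$, and*
$$\nu\Delta^2\theta e^y\min\{\gamma(C),t\theta\}\ge c_2J^4L, \tag{14}$$
*then $C$ is contained in one output block.*

*Proof.* We may assume that $C$ has at least two blocks, so $e^y\gamma(C)\le1$. Put $\omega_0=c_1JL/(\nu\varepsilon^2\theta)$. For large $c_2$,
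$$\omega_0\le e^y\min\{\gamma(C),t\theta\}/(20J)\le1/20 .$$

We claim that some retired unit $H$ meeting $C$ has $e^y\gamma(H)\ge\omega_0$. Suppose not. In some round, the retiring units that meet $C$ have $\gamma$-values summing to at least $\gamma(C)/J$. Their union is $y'$-coherent, and each contains a block of $C$.

Collect these units until $e^{y'}\sum\gamma$ first reaches $\omega_0$. This takes at least two units and at most $t$, and the sum is then at most $2\omega_0$. The collected family contradicts Lemma 5, proving the claim.

Let $G\subseteq C$ be a block not contained in $H$. Then $G$ and $H$ are disjoint, and their union is $(y-\Delta+\varepsilon)$-coherent. By (13), their mean coincidence count is at least $\nu\theta\omega_0/e\ge c_1L/(e\varepsilon^2)$. For large $c_1$, each of the three confidence bounds in the joining test is therefore within a factor $e^{\varepsilon/3}$ of the corresponding mean. By (13) again, $G$ is joined to $H$. ∎

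Now let $k$ satisfy (6). For $i\in R(k)$, definition (5) gives $\sigma_k\le h(i)e^{-h(i)}\le e^{-h(i)/2}$, so $h(i)\le2\log n$. Choose a grid point
$$s\in[h(k)-\bar\alpha_k/2,\ h(k)-\bar\alpha_k/4],$$
and put $y_q=s+d_q$. All these levels exceed $h(f(k))$. Let $q^*$ be the first index with $y_{q^*}\le h(k)$. Then $1\le q^*<Q$, and $\Delta_q\ge\bar\alpha_k/16$ for $q\le q^*$.

For a $y_q$-coherent set $G\subseteq R(k)$ and $y\le y_q$, write $G[y]$ for the $y$-cluster containing $G$. Define
$$P_q(G)=\max_{q\le r\le q^*}\Delta_re^{y_r}\gamma(G[y_r]),\qquad\sigma'=\sigma_k/(20Q).$$

Let $C=R(v)\subseteq R(k)$ be a $y_q$-cluster, with $q<q^*$. Since $\bar\alpha_j\beta_j=\gamma(j)(e^{h(j)}-e^{h(f(j))})$, the sum in (5) for this $v$ is at most
$$\int_{h(f(k))}^{y_q}\gamma(C[y])e^y\,dy .$$
Each interval $[y_r,y_{r-1}]$ with $q<r\le q^*$ contributes at most $4P_{q+1}(C)$, because $\Delta_{r-1}\le2\Delta_r$. The remaining interval contributes at most $\bar\alpha_k\gamma(k)e^{y_{q^*}}\le16P_{q+1}(C)$. Consequently
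$$\gamma(C)P_{q+1}(C)\ge\sigma'. \tag{15}$$

We prove by induction that, for $1\le q\le q^*$, every block $G\subseteq R(k)$ of $\Pi_q$ satisfies
$$\gamma(G)P_q(G)\ge\sigma'. \tag{16}$$
The $y_0$-clusters in $R(k)$ are singletons, so (15) gives the case $q=1$.

Assume (16) for $q$, and consider a $y_q$-cluster $C\subseteq R(k)$. If the maximum defining $P_q(C)$ is attained at some $r>q$, then $P_{q+1}(C)=P_q(C)$. In that case (16) passes to every block of $\Pi_{q+1}$ that meets $C$.

Otherwise every block in $C$ has $\gamma(G)\ge\theta:=\sigma'/(\Delta_qe^{y_q}\gamma(C))$. Unless $C$ is a singleton, $e^{y_q}\gamma(C)\le1$, and the left side of (14) is at least
$$\nu\min\{\bar\alpha_k\sigma'/16,\ t\sigma'^2\}.$$
Since $Q,J=O(L)$, condition (6) makes this at least $c_2J^4L$. So, singleton or not, $C$ lies in one block of $\Pi_{q+1}$. If $q<q^*$, that block satisfies (16) by (15). This completes the induction.

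At $q=q^*$ the only cluster in $R(k)$ is $R(k)$ itself, and the second case applies. Hence $R(k)$ is a block of $\Pi_{q^*+1}$, at level $y_{q^*+1}>h(f(k))$. Link $k$ is resolved. ∎
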